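# Metric Conditional Random Sampling: The Cost of the Triangle Inequality for Sketches of Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Random Sampling (CRS) estimates the $l_1$ distance $d$ between two sparse rows using a sample size chosen separately for each pair. With $k$ entries per row, its variance on 0/1 data is at most about $dM/k$, where $M$ is the larger of the two $l_1$ norms. The estimates, however, need not satisfy the triangle inequality. We determine the cost of making them a metric. Throughout, each estimate is computed from two sketches and the two norms, and the triangle inequality must hold for all rows and every random seed.

To keep the mean squared error at $dM/k$, sketches of $O(k^{3/2})$ entries, or $O(k^{3/2}\log k)$ bits, suffice in expectation, even for real-valued data. Every sketching method needs $\Omega(k^{3/2})$ bits on 0/1 data of dimension $D\ge k^{3/2}$. More generally, for fixed $0<\gamma\le1$ and large $D$, mean squared error $d^\gamma M^{2-\gamma}/k$ costs $k^{1/2+1/(2-\gamma)}$ bits, up to a factor $O(\log k)$. For $\gamma>1$ the cost grows polynomially with $D$, so CRS has the largest exponent $\gamma$ that a metric can attain with sketches of size independent of $D$.

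## 1. Introduction

We study whether the distances estimated by Conditional Random Sampling (Li et al., 2006) can be made into a metric. CRS is intended for tasks such as clustering and nearest neighbor searching in large sparse datasets. Many algorithms for these tasks rely on the triangle inequality. Cover trees use it to discard candidates (Beygelzimer et al., 2006), and the guarantee of farthest-point clustering depends on it (Gonzalez, 1985).

The data are rows $u,v,\ldots\in\mathbb R^D$. For a pair of rows we write

$$d=\|u-v\|_1,\qquad M_u=\|u\|_1,\qquad M=\max(M_u,M_v),\qquad \delta=|M_u-M_v| .$$

Thus $\delta\le d\le M_u+M_v\le 2M$. We call $M_u$ the *margin* of $u$. In 0/1 data it is the number of non-zero entries.

Sampling all rows at one rate gives a metric, but margins often differ by orders of magnitude, and no one rate suits them all. CRS lets the rate depend on the pair. This makes it efficient, and it also breaks the triangle inequality. We ask whether another estimator, or another sketch altogether, can restore the inequality without losing accuracy.

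We measure accuracy by requiring, for every fixed pair of rows,

$$E(\hat d-d)^2\le \frac{d^{\gamma}M^{2-\gamma}}{k}. \tag{1}$$

A larger $\gamma$ asks for more accuracy on close pairs. CRS corresponds to $\gamma=1$, and Cauchy random projections to $\gamma=2$. Table 1 summarizes the answer.

**Table 1:** Sketch sizes for the guarantee (1) in 0/1 data, for fixed $\gamma$ and large $D$, ignoring logarithmic factors. The margins are known, and each estimate uses only the two rows concerned. The last column gives matching upper and lower bounds.

| Exponent | Sufficient for some estimator | Necessary and sufficient for a metric |
|---|---|---|
| $0<\gamma<1$ | $k$ | $k^{1/2+1/(2-\gamma)}$ |
| $\gamma=1$ (CRS) | $k$ | $k^{3/2}$ |
| $1<\gamma\le2$ | $k$ | $D^{\gamma-1}$, for fixed $k$ |

The exponent $3/2$ has a simple explanation. A row with margin $M$ has distances accurate to about $M/\sqrt k$, so these distances must respond to rows that are about $\sqrt k$ times sparser. By the triangle inequality, those sparser rows inherit the sampling noise of the denser one. They can tolerate it only if the denser row is sampled $\sqrt k$ times more heavily than it would otherwise need.

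Section 2 describes the sketches and the model, and Section 3 reviews earlier work. Section 4 constructs the metric estimator. Section 5 shows that no sketch can be much smaller. Section 6 gives a lower bound on the mean absolute error at individual distance scales, which holds even when all margins are equal. Section 7 concludes. The proofs are in the appendices.

## 2. The Sampling Procedure

### 2.1 Why Does the Triangle Inequality Fail?

CRS permutes the columns and keeps the first $k$ non-zero entries of each row. For a pair of rows, $D_s$ is the smaller of the last IDs in the two sketches. The $l_1$ distance on the first $D_s$ columns is then multiplied by $D/D_s$.

Take 0/1 data with $D=60$, $k=2$, and sketches $K_1=\{1,2\}$, $K_2=\{1,6\}$, $K_3=\{5,6\}$.

| Pair | $D_s$ | Differing columns | Estimate |
|---|---|---|---|
| 1, 2 | 2 | 2 | 30 |
| 2, 3 | 6 | 1, 5 | 20 |
| 1, 3 | 2 | 1, 2 | 60 |

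The estimates violate the triangle inequality, since $60>30+20$.

### 2.2 Sketches for Real-valued Data

We use a threshold version of CRS, which has exact moments and handles real values. Give the columns independent ranks $h_c$, uniform on $(0,1)$ and shared by all rows. For a step $J>0$, let $q_J(u)$ be the integer vector with entries

$$q_J(u)_c=\lceil u_c/J-h_c\rceil .$$

Fix a size parameter $m$. The sketch of $u\ne0$ keeps the entries $u_c$ for which $q_{M_u/m}(u)_c\neq0$. The zero row has an empty sketch. In 0/1 data we keep the non-zero entries with rank below $m/M_u$, which form the front of the postings.

Since $|q_J(u)_c|$ does not increase with $J$, the sketch determines $q_J(u)$ for all $J\ge M_u/m$. For a *scale* $F>0$, define

$$X_F(u,v)=\frac Fm\,\big\|q_{F/m}(u)-q_{F/m}(v)\big\|_1 . \tag{2}$$

This can be computed from the two sketches whenever $F\ge M$.

The quantity $|q_J(u)_c-q_J(v)_c|$ counts the points of $h_c+\mathbb Z$ in an interval of length $|u_c-v_c|/J$. Hence $X_F/J$, with $J=F/m$, is a sum of independent Bernoulli variables, some of them constant. It follows that

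$$E X_F=d,\qquad \mathrm{Var}(X_F)\le dJ,\qquad E(X_F-d)^4\le dJ^3+3d^2J^2. \tag{3}$$

Taking $v=0$ shows that a sketch has at most $m$ entries in expectation.

The choice $F=M$ gives an unbiased estimator with variance at most $dM/m$. For 0/1 data this is an exact counterpart of the approximation in equation (17) of Li et al. (2006). For fixed $F$, $X_F$ satisfies the triangle inequality. The difficulty is that $F=M$ changes with the pair.

### 2.3 Metric Schemes

A *scheme* has a shared random seed $\omega$ and a sketch map $u\mapsto s_\omega(u)$. Its estimate $\hat d(u,v)$ is any function of $\omega$, the two sketches and the two margins.

- The scheme is *metric* if, for every seed, $\hat d$ is a pseudometric on all rows. That is, it is non-negative, symmetric, zero on the diagonal, and satisfies the triangle inequality.
- It has *size* $b$ if the sketches are words of a prefix-free binary code, with expected length at most $b$ for each row. The seed and the margins are not counted.
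- It is *$(k,\gamma)$-accurate* if (1) holds for every pair of rows.

## 3. Brief Review of Earlier Distance Sketches

**Sampling.** Weighted threshold sampling is studied by Duffield et al. (2005), and Cohen (2014) estimates $l_p$ distances from coordinated samples. Pagh et al. (2014) prove lower bounds for estimating set intersections, and Daliri et al. (2024) give strong variance bounds for inner products. These works evaluate each estimate separately and do not require a metric.

**Minwise hashing.** The fraction of disagreeing min-hashes (Broder, 1997; Charikar, 2002) is a pseudometric for every seed. It estimates the Jaccard distance $j$. The conversion $d=(M_u+M_v)\,j/(2-j)$ is convex in $j$ and does not preserve the triangle inequality.

**Cauchy random projections.** With $k$ projections (Indyk, 2006), the geometric mean estimator is unbiased and has variance $O(d^2/k)$ (Li et al., 2007). This gives the middle column of Table 1. The estimator is not a metric.

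**Embeddings into $l_1$.** Preserving all distances among $n$ points within a constant factor can require dimension $n^{\Omega(1)}$ (Brinkman and Charikar, 2005). Regev (2013) gave an entropy proof of this fact. If a fixed distance need only be preserved within $1\pm\epsilon$ with constant probability, there are oblivious linear embeddings of dimension $2^{\tilde O(1/\epsilon)}$ (Li, Woodruff and Yasuda, 2021). Our lower bounds allow any target metric and any nonlinear sketch.

**Metric repair.** A finite table of estimates can be replaced by the nearest metric (Brickell et al., 2008). Each corrected distance then depends on the whole dataset, which places the method outside our model.

We know of no earlier metric scheme that attains (1) with size independent of both $D$ and the range of the margins.

## 4. A Metric Estimator and Its Mean Squared Error

We build one pseudometric for each scale $F$ and take the maximum over scales. The pseudometric at scale $F$ must ignore rows that are too dense, because their sketches do not determine $X_F$. It must also ignore rows that are too sparse, because $X_F$ is too noisy for them.

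Fix $0<\gamma\le1$ and $0<\theta<1$, and put $\lambda=2^{-1-\gamma/2}$. For $F\in\{2^j:j\in\mathbb Z\}$ and integers $i\ge0$, define

$$g_{F,i}(u)=\max\{0,\ \min(M_u-2^i\theta F,\ F-M_u)\},$$

$$\rho_{F,i}(u,v)=\min\{\max(X_F(u,v),\delta),\ g_{F,i}(u)+g_{F,i}(v)\}.$$

Thus $\rho_{F,i}$ collapses to one point all rows whose margins lie outside $(2^i\theta F,F)$. The estimator is

$$\hat d(u,v)=\max\Big\{\delta,\ \sup_F\rho_F(u,v)\Big\},\qquad \rho_F=\sum_{i\ge0}(1-\lambda)\lambda^i\rho_{F,i}. \tag{4}$$

Collapsing a set to a point and gluing over dyadic annuli are standard devices in metric geometry; see, for example, Kalton (2004). The geometric weights make each scale fade out gradually as the rows become sparser, at a rate matched to its sampling noise.

**Theorem 1.** *For every seed, (4) is a pseudometric on $\mathbb R^D$ that can be computed from the two sketches and margins. For all $u,v\in\mathbb R^D$,*

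$$E(\hat d-d)^2\le C_\gamma\left[d^\gamma\Big(\frac{M}{\theta m}\Big)^{2-\gamma}+\frac{dM}{m}+\theta^2d^2\right], \tag{5}$$

*where $C_\gamma$ depends only on $\gamma$.*

*Consequently, for $k\ge2$ and $a=\frac12+\frac1{2-\gamma}$, there is a $(k,\gamma)$-accurate metric scheme on $\mathbb R^D$ that keeps $O_\gamma(k^a)$ entries per row in expectation. A variant has size $O_\gamma(k^a\log k)$ bits.*

The proof is in Appendix A. Only the scales $M<F<M/\theta$ affect (4). With the parameters chosen there, an estimate takes $O_\gamma(k^a\log k)$ operations in expectation.

## 5. Lower Bounds on the Sketch Size in 0/1 Data

The next theorem applies to all schemes, whether or not they are based on sampling.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge64$ and $D\ge2$. Every $(k,\gamma)$-accurate metric scheme on $\{0,1\}^D$ has size*

$$b\ \ge\ c\min\{D,\ k^{1/2+1/(2-\gamma)}\}\qquad\text{if }0<\gamma\le1,$$

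$$b\ \ge\ c\min\{D,\ k^{(4-\gamma)/2}D^{\gamma-1}\}\qquad\text{if }1\le\gamma\le2 .$$

*If the scheme is also unbiased, then $b\ge cD$.*

The proof is in Appendix B. For $\gamma=1$ it uses only rows with about $k$ ones and rows with about $k^{3/2}$ ones. It shows that the denser rows cannot be compressed by more than a constant factor.

For $\gamma>1$, the exponent of $D$ is also correct. Use the $\gamma=1$ construction with $\theta=k^{-1/2}$ and $m=k^{3/2}D^{\gamma-1}$. Distinct 0/1 rows have $d\ge1$ and $M\le D$, so (5) is $O(d^\gamma M^{2-\gamma}/k)$.

Part of Theorem 2 is close to known geometry. A metric space with $2^b$ points embeds isometrically in $l_\infty^{2^b}$, whose type 2 constant is $O(\sqrt b)$. Rademacher type and Enflo type coincide (Ivanisvili et al., 2020). For fixed-length sketches, these facts already imply growth of order $D^{\gamma-1}$.

That argument uses rows of equal margin, and at $\gamma=1$ it gives only $b=\Omega(k)$. The additional factor $\sqrt k$ comes from comparing rows of different sparsity.

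## 6. Theoretical Comparisons With Cauchy Random Projections

On close pairs, Cauchy random projections have error of order $d/\sqrt k$, much less than the $\sqrt{dM/k}$ of CRS. We now show that a metric with small bias cannot share this advantage at any of a wide range of distance scales. The result uses mean absolute error, so it does not depend on second moments, and it holds even for equal margins.

**Theorem 3.** *Consider a metric scheme of size $b$ on $\{0,1\}^D$. Let $f$ be an integer with $1000b\le f\le D/2$, and let $\ell\ge f/b$ be a divisor of $f$. Among rows with exactly $f$ ones, let*

- *$e$ be the largest value of $E|\hat d-d|$ over pairs with $d\le2\ell$;*
- *$\Delta$ be the largest value of $d-E\hat d$ over all pairs.*

*Then*

$$\frac{3e}{\ell}+\frac{\Delta}{f}\ \ge\ \frac1{25}\sqrt{\frac{f}{b\ell}} . \tag{6}$$

The proof is in Appendix C. If $\Delta\le f/(50\sqrt b)$, then (6) gives

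$$e\ \ge\ \frac1{150}\sqrt{\frac{\ell f}{b}}$$

for every admissible $\ell$.

On rows with $f$ ones, the pseudometric $X_f$ has $\Delta=0$ and $e\le\sqrt{2\ell f/m}$, using at most $m$ IDs in expectation. Among such metrics, sampling is therefore optimal at all these scales at once, up to constants and the $O(\log D)$ bits needed for an ID.

## 7. Conclusion

The pair-dependent sample size of CRS can be reconciled with the triangle inequality. To keep the mean squared error of $k$ samples, the sketch must grow to about $k^{3/2}$, and this much suffices. The estimator is necessarily biased unless the sketches have $\Omega(D)$ bits.

The results are theoretical, and we have not optimized the constants. A factor $\log k$ remains between Theorems 1 and 2. The lower bounds concern errors in expectation and estimates made one pair at a time. We do not claim them for guarantees that hold only with constant probability, or for joint repair of a fixed dataset. We leave open the corresponding question for $l_p$ distances with $1<p<2$.

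## Appendix A. Analysis of the Metric Estimator

### A.1 The Triangle Inequality and Computability

Fix $F$ and $i$, and write $\sigma=\max(X_F,\delta)$ and $g=g_{F,i}$. Then $\sigma$ is a pseudometric, $g\ge0$, and $|g(u)-g(v)|\le\delta\le\sigma(u,v)$. For any three rows,

$$\begin{aligned}
\sigma(u,v)+\sigma(v,w)&\ge\sigma(u,w),\\
\sigma(u,v)+g(v)+g(w)&\ge g(u)+g(w),\\
g(u)+g(v)+\sigma(v,w)&\ge g(u)+g(w),\\
g(u)+2g(v)+g(w)&\ge g(u)+g(w).
\end{aligned}$$

These four cases show that $\rho_{F,i}$ is a pseudometric. Non-negative sums and suprema of pseudometrics are pseudometrics, so $\hat d$ is one too.

If $g(u)=0$, then $g(v)\le\delta$, and $\rho_{F,i}(u,v)=g(v)$ depends only on the margins. If $g(u)$ and $g(v)$ are both positive, then both margins lie in $(\theta F,F)$, and the sketches determine $X_F$.

For $F\le M$, the row with the larger margin has $g_{F,i}=0$ for all $i$, so $\rho_F\le\delta$. For $F\ge M/\theta$ we have $\rho_F=0$. Hence only the scales $M<F<M/\theta$ matter.

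In the rest of this appendix we assume $d>0$, since otherwise $\hat d=0$.

### A.2 Overestimates

Fix $F\in(M,M/\theta)$, and let $I$ be the least integer with $2^I\theta F\ge M$. Then $I\ge1$, different scales have different values of $I$, and

$$J=\frac Fm<\frac{2^{1-I}M}{\theta m}.$$

The terms of $\rho_F$ with $i\ge I$ vanish. With $t=\lambda^I$, this gives $\rho_F\le(1-t)\max(X_F,\delta)$. Put $Y=X_F-d$. Since $\delta\le d$,

$$(\rho_F-d)_+\le(Y-td)_+ .$$

We claim that

$$E(Y-td)_+^2\le\min\{dJ,\ J^2/t^2\}. \tag{7}$$

The first bound follows from (3), and it implies the second when $d\le J$. When $d>J$, use $(Y-td)_+\le Y^2/(4td)$ together with $EY^4\le4d^2J^2$. This proves (7).

A minimum is at most any weighted geometric mean. Also $t^{-2(1-\gamma)}=2^{I(2-\gamma-\gamma^2)}$. Therefore

$$E(\rho_F-d)_+^2\le d^\gamma J^{2-\gamma}t^{-2(1-\gamma)}\le d^\gamma\Big(\frac{2M}{\theta m}\Big)^{2-\gamma}2^{-\gamma^2I}.$$

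Summing over the scales gives

$$E(\hat d-d)_+^2\le\frac{1}{2^{\gamma^2}-1}\;d^\gamma\Big(\frac{2M}{\theta m}\Big)^{2-\gamma}. \tag{8}$$

### A.3 Underestimates

Take the scale $F\in[2M,4M)$, and put $r_i=2^i\theta F$. Since $F-M_u\ge M_u$, we have $g_{F,i}(u)=(M_u-r_i)_+$, and likewise for $v$. Thus

$$g_{F,i}(u)+g_{F,i}(v)\ge(M_u+M_v-2r_i)_+\ge d\,(1-2r_i/M).$$

The last inequality is trivial if $2r_i>M$. Otherwise it follows from $M_u+M_v\ge\max(M,d)$.

Hence $d-\rho_{F,i}\le(d-X_F)_++8\cdot2^i\theta d$. The weights in (4) sum to one and $2\lambda<1$, so

$$d-\hat d\le(d-X_F)_++\frac{8\theta d}{1-2\lambda}. \tag{9}$$

By (3), $E(d-X_F)^2\le4dM/m$. Together with (8), this proves (5).

Now choose $\theta=k^{-1/2}$ and $m=k^a$. Then $(\theta m)^{2-\gamma}=k$ and $m\ge k$. Since $d\le2M$, each term in the brackets of (5) is at most $4d^\gamma M^{2-\gamma}/k$. Replacing $k$ by a constant multiple of itself gives (1).

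### A.4 Removing the Column IDs

Hash the columns independently into $B=\lceil(m+2)/\theta^2\rceil$ buckets, and let $\Pi$ sum a vector within each bucket. Replace $q$ by $\Pi q$ in (2), and call the result $\tilde X_F$. It is a pseudometric with $\tilde X_F\le X_F$, so Sections A.1 and A.2 remain valid.

At the scale used in Section A.3, let $J=F/m$, $z=q_J(u)-q_J(v)$ and $K=\|z\|_1$. Put $\mu=EK=d/J\le m$. Let $Q$ be the sum of $|z_c|$ over the coordinates that share a bucket with another non-zero coordinate of $z$. Then

$$X_F-\tilde X_F\le JQ,\qquad Q\le K,\qquad E(Q\mid z)\le K(K-1)/B .$$

The $j$th factorial moment of a sum of independent Bernoulli variables is at most $\mu^j$. Therefore

$$E(X_F-\tilde X_F)^2\le\frac{J^2\,E[K^2(K-1)]}{B}\le\frac{J^2(\mu^3+2\mu^2)}{B}\le\theta^2d^2 .$$

Using this in (9) changes only the constant in (5).

A row $u$ stores $\Pi q_{F/m}(u)$ for the scales $M_u<F<M_u/\theta$. The expected total $l_1$ norm of these integer vectors is at most $\sum_F mM_u/F\le2m$. Encode each unit by a sign and a bucket number, with a separator between scales. The expected length is $O(m\log B+\log(1/\theta))=O_\gamma(k^a\log k)$. This completes the proof of Theorem 1. ∎

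## Appendix B. Derivation of the Size Bound

Information is measured in nats. The relative entropy of a $\pm1$ variable with mean $t$, with respect to a fair sign, is

$$\varphi(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .$$

The function $\varphi$ is convex, $\varphi(t)\ge t^2/2$, and $\varphi(\alpha t)\le\alpha^2\varphi(t)$ for $0\le\alpha\le1$.

**Lemma 4.** *Let $R,w$ be positive integers with $2Rw\le D$ and $R\le\sqrt k/8$, and let $0<\gamma\le2$. Every $(k,\gamma)$-accurate metric scheme on $\{0,1\}^D$ has size*

$$b\ge\frac{Rw}{16V},\qquad V=1+\frac{w^{2-\gamma}}k .$$

*For an unbiased scheme, the condition $R\le\sqrt k/8$ is not needed.*

*Proof.* Put $N=Rw$, and label $2N$ columns by pairs $(i,\pm1)$ with $1\le i\le N$. For $y\in\{\pm1\}^N$ and a set $P$ of positions, let $U(y,P)$ be the row with ones in the columns $(i,y_i)$, $i\in P$.

Draw $x,r\in\{\pm1\}^N$ uniformly, independently of each other and of $\omega$. Let $u=U(x,\{1,\ldots,N\})$ and $s=s_\omega(u)$. Define

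$$\mu_i=E(x_i\mid\omega,s,x_{<i}).$$

The chain rule, together with the fact that entropy is at most expected code length, gives

$$\sum_iE\mu_i^2\le2\sum_iE\varphi(\mu_i)=2I(x;s\mid\omega)\le2b. \tag{10}$$

Split the positions into $R$ consecutive groups of $w$. Fix a group $P=\{j+1,\ldots,j+w\}$. For $0\le t\le w$, let $v_t=U(y^t,P)$, where $y^t$ equals $x$ up to position $j+t$ and equals $r$ afterwards.

The distance from $u$ to $v_w$ is $N-w$, and the expected distance from $u$ to $v_0$ is $N$. By (1), each of the two estimates has bias at most $2N/\sqrt k$ in absolute value. Since $R\le\sqrt k/8$,

$$E\hat d(u,v_0)-E\hat d(u,v_w)\ge w-\frac{4N}{\sqrt k}\ge\frac w2. \tag{11}$$

For an unbiased scheme the left side equals $w$, whatever the value of $R$.

Now let $1\le t\le w$ and $i=j+t$. Let $v^+$ and $v^-$ be obtained from $v_t$ by setting the sign at position $i$ to $+1$ and $-1$, respectively. Put

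$$Z_i=\hat d(u,v^-)-\hat d(u,v^+).$$

All margins here are deterministic, so $Z_i$ is a function of $(\omega,s,x_{<i},r_{>i})$. Moreover,

$$\hat d(u,v_{t-1})-\hat d(u,v_t)=\tfrac12(x_i-r_i)Z_i ,$$

and the expectation of this difference is $\frac12E(\mu_iZ_i)$.

By the triangle inequality, $|Z_i|\le\hat d(v^+,v^-)$. These two rows are at distance $2$ and have margin $w$. Thus (1) gives

$$EZ_i^2\le2\cdot2^2+2\cdot\frac{2^\gamma w^{2-\gamma}}k\le8V .$$

Sum (11) over the $R$ groups, and apply the Cauchy–Schwarz inequality and (10):

$$\frac N2\le\frac12\sum_{i=1}^NE(\mu_iZ_i)\le\frac12\sqrt{2b}\,\sqrt{8VN}.$$

Therefore $b\ge N/(16V)$. ∎

*Proof of Theorem 2.* Take $R=\min\{\lfloor\sqrt k/8\rfloor,\lfloor D/2\rfloor\}$, so that $R\ge\min\{\sqrt k/16,\,D/4\}$.

For $\gamma\le1$, take $w=\min\{\lfloor k^{1/(2-\gamma)}\rfloor,\lfloor D/(2R)\rfloor\}$. Then $V\le2$ and

$$Rw\ge\min\{k^{1/2+1/(2-\gamma)}/32,\ D/4\},$$

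which gives the first bound.

For $\gamma\ge1$, take $w=\lfloor D/(2R)\rfloor$, so that $Rw\ge D/4$. The lemma gives

$$b\ge\tfrac1{32}\min\{Rw,\ kRw^{\gamma-1}\}.$$

If $R=\lfloor\sqrt k/8\rfloor$, then

$$kRw^{\gamma-1}=kR^{2-\gamma}(Rw)^{\gamma-1}\ge k^{(4-\gamma)/2}D^{\gamma-1}/64 .$$

Otherwise $kRw^{\gamma-1}\ge R\ge D/4$. This gives the second bound.

For an unbiased scheme, take $w=1$ and $R=\lfloor D/2\rfloor$. ∎

## Appendix C. Derivation of the Error Bound at a Given Distance

We use a strong data processing inequality that goes back to Ahlswede and Gács (1976). Hadar et al. (2019) use inequalities of this kind to bound the communication needed for estimating correlations. Here the triangle inequality turns one sketch into $f/\ell$ tests for correlation, which must share its $b$ bits.

Let $\xi\in\{\pm1\}^\ell$ have any distribution. Obtain $\xi'$ by flipping each coordinate independently with probability $(1-\alpha)/2$. Then

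$$\mathrm{KL}(\xi'\,\|\,\mathrm{uniform})\le\alpha^2\,\mathrm{KL}(\xi\,\|\,\mathrm{uniform}). \tag{12}$$

Indeed, the chain rule and the properties of $\varphi$ give

$$\sum_jE\varphi\big(\alpha E(\xi_j\mid\xi'_{<j})\big)\le\alpha^2\sum_jE\varphi\big(E(\xi_j\mid\xi'_{<j})\big)\le\alpha^2\sum_jE\varphi\big(E(\xi_j\mid\xi_{<j})\big).$$

The first sum is the left side of (12), and the last expression is the right side.

*Proof of Theorem 3.* We may assume that $e$ is finite. Identify $y\in\{\pm1\}^f$ with the row $U(y,\{1,\ldots,f\})$, so that $d$ is twice the Hamming distance. Put $L=f/\ell\le b$ and $\alpha=\sqrt{L/(8b)}<1$. Split each string into $L$ blocks of length $\ell$. From now on, subscripts refer to blocks.

Draw $x$ and $r$ uniformly, independently of each other and of $\omega$. Obtain $r'$ from $x$ by flipping each coordinate independently with probability $(1-\alpha)/2$. Define

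$$y^i=(x_1,\ldots,x_i,\,r_{i+1},\ldots,r_L),\qquad z^i=(x_1,\ldots,x_{i-1},\,r'_i,\,r_{i+1},\ldots,r_L),$$

and consider the statistic

$$T_i=\hat d(x,y^{i-1})-\hat d(x,z^i).$$

We bound the average probability that $T_i\le0$ in two ways.

**Upper bound from accuracy.** The slacks

$$S_i=\hat d(x,y^i)+\hat d(y^i,y^{i-1})-\hat d(x,y^{i-1})$$

are non-negative. Since $y^0=r$ and $y^L=x$, they sum to $\sum_i\hat d(y^i,y^{i-1})-\hat d(x,r)$. The same expression in the true distances is zero. Hence

$$\sum_iES_i\le Le+\Delta .$$

The triangle inequality $\hat d(x,z^i)\le\hat d(x,y^i)+\hat d(y^i,z^i)$ gives

$$T_i\ge\hat d(y^i,y^{i-1})-\hat d(y^i,z^i)-S_i .$$

Both pairs on the right are at distance at most $2\ell$. The difference of their true distances has mean $\alpha\ell$ and variance at most $2\ell$. So $T_i\ge\alpha\ell-W_i$ for some $W_i\ge0$ with $EW_i\le\sqrt{2\ell}+2e+ES_i$. By Markov's inequality,

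$$\frac1L\sum_i\Pr(T_i\le0)\le\frac{\sqrt{2\ell}+3e+\Delta/L}{\alpha\ell}. \tag{13}$$

**Lower bound from the sketch size.** Let $s=s_\omega(x)$ and $I_i=I(x_i;s\mid\omega,x_{<i})$. By the chain rule, $\sum_iI_i\le b$.

The statistic $T_i$ is a function of $(\omega,s,x_{<i},r,r'_i)$. Compare the law of this tuple with the law obtained when $r'_i$ is replaced by an independent uniform block. Applying (12) conditionally on $(\omega,s,x_{<i})$ shows that the relative entropy of the first law with respect to the second is at most $\alpha^2I_i$.

Under the second law, exchanging $r_i$ and $r'_i$ preserves the distribution and changes the sign of $T_i$. So under that law $T_i\le0$ with probability at least $1/2$. Pinsker's inequality and concavity of the square root now give

$$\frac1L\sum_i\Pr(T_i\le0)\ge\frac12-\sqrt{\frac{\alpha^2b}{2L}}=\frac14. \tag{14}$$

Combining (13) and (14),

$$\sqrt{2\ell}+3e+\frac\Delta L\ \ge\ \frac{\alpha\ell}4=\frac1{4\sqrt8}\sqrt{\frac{\ell f}b}\ \ge\ 0.088\sqrt{\frac{\ell f}b}.$$

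Since $f\ge1000b$, we have $\sqrt{2\ell}\le0.045\sqrt{\ell f/b}$. Subtracting this term and dividing by $\ell$ gives (6). ∎
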